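# Entry-wise Inference for Multiple Gaussian Graphs with a Dense Common Structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $M$ Gaussian graphical models on $p$ variables, with $n$ observations from each and uniformly bounded spectra. Suppose that each precision matrix is the sum of an arbitrary common matrix and a deviation with at most $h$ nonzero entries per column. We construct a debiased estimator, computed by convex programming, that is asymptotically normal at rate $\sqrt n$ for any entry of any graph when $M\to\infty$, $h\log(Mn)=o(\sqrt n)$ and $p\le c_0Mn$ for a small constant $c_0$. It has the classical variance when $p=o(Mn)$. Thus every graph may be complete, with far more nodes than observations. When $M$ is at most polynomial in $n$, the dimension condition is sharp up to a constant, and the condition on $h$ is necessary if $p\ge n^{1+\gamma}$ for some $\gamma>0$. The proof rests on a general debiasing theorem that tolerates inconsistent initial estimators and weakens the error condition of Zheng, Li, Yan and Zhang (2026).

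**Key words and phrases:** Debiasing, Dense precision matrices, Gaussian graphical models, Minimax lower bounds, Multi-graph models.

## 1. Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. For a single graph of degree $s$, debiasing gives $\sqrt n$-normal estimators of these entries (Janková and van de Geer, 2015). The condition $s\log p=o(\sqrt n)$ is sufficient, and it is necessary when $p$ is large relative to $s^2$ (Ren et al., 2015). The sparsity-free method of Chang and Kuchibhotla (2026) requires $p=o(n)$.

When several related graphs are observed, joint regularization improves estimation (Guo et al., 2011; Danaher et al., 2014; Lee and Liu, 2015; Zhao, Ma and Kolar, 2024). Zheng, Li, Yan and Zhang (2026), hereafter ZLYZ, show how to turn such estimators into inference. Their Theorem 3.1 gives a linear expansion and entry-wise normality for $2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta$. It assumes sparse precision matrices with bounded matrix $\ell_1$ norm, and an initial $\ell_1$ error that is both $o(n^{-1/4})$ and $o(1/\sqrt{\log p})$.

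Other results for several graphs also require each graph to be sparse. Ren et al. (2019) assume a common sparse support. The closest result on individual entries is that of Li, Cai and Li (2023). With $M$ equally sized studies, their transfer estimator is asymptotically normal if $s\log p=o(M\sqrt n)$, $s^2\log p\lesssim n$, and a divergence matrix between the studies is small. For a dense graph ($s=p$), the first condition alone requires $p\log p=o(M\sqrt n)$. Dense graphs are allowed by Kim, Liu and Kolar (2021), whose target is a difference of two graphs. Li and Li (2026) allow a dense shared vector in multitask regression and obtain estimation bounds.

We show that similarity across graphs can replace sparsity within them. Throughout, the data are Gaussian and the spectra are uniformly bounded. Our contributions are the following.

1. For an arbitrary common matrix with $h$-sparse deviations, we prove entry-wise normality when $M\to\infty$, $p\le c_0Mn$ and $h\log(Mn)=o(\sqrt n)$ (Theorem 3.2). The admissible dimension exceeds $M\sqrt n/\log p$ by a factor of order $\sqrt n\log p$.
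2. We replace the error condition of ZLYZ by a weaker one, at the price of sample splitting and one extra convex program (Theorem 3.1). The new condition can hold for an inconsistent initial estimator.
3. For $M$ at most polynomial in $n$, we show that root-$n$ estimation is impossible when $p\ge C_0Mn$. If $n^{1+\gamma}\le p\le c_0Mn$, the condition on $h$ is also necessary (Theorem 3.3 and Corollary 3.1).
4. Under the conditions of item 1, we obtain tests for contrasts among a fixed number of graphs (Theorem 4.1).

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $e_j$ for a coordinate vector. Put
$$\ell=\log(pMn),\qquad \lambda=\sqrt{\ell/n},\qquad \|f\|_\lambda^2=\sum_a\min(f_a^2,\lambda^2).$$
Limits are taken as $n\to\infty$. They hold along every sequence of parameters satisfying the assumptions, and hence uniformly. Unless stated otherwise, $c$ and $C$ depend only on the constants $L$, $K_0$ and $A$ introduced below.

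## 2. Methodology

Group $m=1,\dots,M$ consists of $n$ i.i.d. observations from $N(0,\Sigma^{(m)})$, and the groups are independent. Let $\Theta^{(m)}=(\Sigma^{(m)})^{-1}$, $\theta^{(m)}_j=\Theta^{(m)}e_j$ and $W^{(m)}=\widehat\Sigma^{(m)}-\Sigma^{(m)}$, where $\widehat\Sigma^{(m)}$ is the sample second-moment matrix. For simplicity $n$ is a multiple of six.

Fix a target entry $\Theta^{(m)}_{jk}$. Halve every group other than $m$, and let $\mathcal A$ and $\mathcal A'$ collect the first and second halves. Divide group $m$ into three equal folds.

### 2.1 A Leverage-Corrected Joint Estimator

The set $\mathcal A$ contains $M_1=M-1$ data matrices $X_g$, each with $n_1=n/2$ rows. Put $N_1=M_1n_1$. Stack these matrices and delete column $j$ to obtain $X_{-j}$. Let $P$ be the orthogonal projection onto the complement of the column space of $X_{-j}$. Let $\pi_g$ be the average of the diagonal entries of $P$ over the rows from group $g$.

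For $V=(v_g)\in\mathbb R^{p\times M_1}$, define
$$\Omega(V)=\min_{t\in\mathbb R^p}\frac1{M_1}\sum_g\|v_g-t\|_1 .$$
This penalty leaves the common part of the columns free. With a tuning constant $A$, compute
$$\widehat V\in\arg\min_V\ \frac1{M_1}\sum_g\Big\{\frac{\|X_gv_g\|^2}{2n_1}-\pi_g\,e_j^\top v_g\Big\}+A\lambda\,\Omega(V).\tag{2.1}$$
The *joint initial estimator* $\hat\theta$ of $\theta_j^{(m)}$ is the coordinate-wise median of the columns of $\widehat V$. The same construction with $(\mathcal A',k)$ in place of $(\mathcal A,j)$ gives an estimator $\hat\theta'$ of $\theta_k^{(m)}$.

**Remark 1.** With $\pi_g=1$, the loss in (2.1) is that of Liu and Luo (2015). The penalty is of the data-shared type (Gross and Tibshirani, 2016), and median aggregation of tasks is used by Huang et al. (2023). The factors $\pi_g$ are a degrees-of-freedom correction in the spirit of restricted maximum likelihood. They center the score exactly after $p-1$ common coefficients have been fitted, although the groups have different covariance matrices.

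### 2.2 Refinement and Debiasing

Assign the three folds of group $m$ to the roles *initial*, *refinement* and *correction*. In general, $\hat\theta$ may be any function of $\mathcal A$ and the initial fold, and $\hat\theta'$ any function of $\mathcal A'$ and the initial fold. On the refinement fold, compute
$$u\in\arg\min_x\Big\{\tfrac12x^\top\widehat\Sigma_{\rm ref}\,x-x_j+A\lambda\|x-\hat\theta\|_1\Big\}.\tag{2.2}$$
Compute $v$ in the same way from $(\hat\theta',k)$. Each minimizer is selected using only the inputs of its program, and is set to zero if none exists.

The debiased estimator $\widetilde\Theta^{(m)}_{jk}$ is the average, over the three cyclic assignments of roles, of
$$u_k+v_j-u^\top\widehat\Sigma_{\rm cor}\,v.\tag{2.3}$$
Using the first assignment, we estimate its variance by $\hat\sigma^2_{m,jk}/n$, where
$$\hat\sigma_{m,jk}^2=(u^\top\widehat\Sigma_{\rm cor}u)(v^\top\widehat\Sigma_{\rm cor}v)+(u^\top\widehat\Sigma_{\rm cor}v)^2 .$$

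When $u$ and $v$ are columns of one symmetric matrix, (2.3) is the formula used by ZLYZ. Suppress $m$ and put $W_{\rm cor}=\widehat\Sigma_{\rm cor}-\Sigma$. Direct expansion gives
$$u_k+v_j-u^\top\widehat\Sigma_{\rm cor}v-\Theta_{jk}=-u^\top W_{\rm cor}v-(u-\theta_j)^\top\Sigma(v-\theta_k).\tag{2.4}$$

**Remark 2.** A pooled estimate of a dense column has squared error of order $p/(Mn)$. Bounding the last term of (2.4) by a product of norms would therefore require $p=o(M\sqrt n)$. We show instead that the dense parts of the two errors are centered and independent, so that their inner product is much smaller. The use of separate samples for two nuisance estimates is due to Newey and Robins (2018). Correcting a pooled estimate by a lasso step, as in (2.2), follows Bastani (2021).

## 3. Theoretical Results

Let $\mathcal I$ be a nonrandom set of target triples $(m,j,k)$. It may contain one triple or all of them. Write
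$$\tau^2_{m,jk}=\Theta^{(m)}_{jj}\Theta^{(m)}_{kk}+(\Theta^{(m)}_{jk})^2,\qquad R_{m,jk}=\widetilde\Theta^{(m)}_{jk}-\Theta^{(m)}_{jk}+(\Theta^{(m)}W^{(m)}\Theta^{(m)})_{jk}.$$

**Assumption 3.1** (Bounded spectra). *For a constant $L>1$, the eigenvalues of every $\Theta^{(m)}$ lie in $[1/L,L]$.*

**Assumption 3.2** (Dimensionality). *$\ell=o(n)$.*

**Assumption 3.3** (Error of the initial estimator). *For each triple in $\mathcal I$ and each assignment of roles,*
$$\hat\theta=\theta_j^{(m)}+\zeta+f,\qquad \hat\theta'=\theta_k^{(m)}+\zeta'+f'.$$
*Here $\zeta$ is a function of $\mathcal A$ and $\zeta'$ is a function of $\mathcal A'$. They may depend on the parameters but not on the assignment. For nonrandom $\rho$ and $\upsilon$ and a constant $K_0$:*

*(a) with probability tending to one, all $f$ and $f'$ satisfy $\max(\|f\|_\lambda,\|f'\|_\lambda)\le\rho$;*

*(b) $\mathbb E\,e^{y^\top\zeta}\le e^{\upsilon^2\|y\|^2/2}$ for all $y$, the same holds for $\zeta'$, and $\upsilon^2\le K_0/\max(n,p)$.*

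Put $\epsilon=\upsilon\sqrt{p+\ell}$. This is the scale of $\|\zeta\|$, and it need not tend to zero. The term $f$ need not be small in Euclidean norm either, since a large coordinate contributes only $\lambda^2$ to $\|f\|_\lambda^2$.

**Theorem 3.1** (Debiasing a general initial estimator). *Suppose that Assumptions 3.1–3.3 hold, that $A\ge A_0(L,K_0)$, and that $\rho$ is at most a small constant depending on $(L,K_0,A)$.*

*(i)* **Linear representation.** $\max_{\mathcal I}|R_{m,jk}|=O_p\{\rho^2+(\rho+\epsilon)\lambda\}$.

*(ii)* **Entry-wise normality.** *For each triple in $\mathcal I$,*
$$\widetilde\Theta^{(m)}_{jk}-\Theta^{(m)}_{jk}=-(\theta_j^{(m)}+\zeta)^\top W^{(m)}(\theta_k^{(m)}+\zeta')+O_p(\rho^2+\rho n^{-1/2}+\upsilon\epsilon).$$
*If $\rho^2+\upsilon\epsilon=o(n^{-1/2})$, then*
$$\frac{\sqrt n\,(\widetilde\Theta^{(m)}_{jk}-\Theta^{(m)}_{jk})}{\hat\sigma_{m,jk}}\xrightarrow{d}N(0,1),\qquad \hat\sigma^2_{m,jk}=\tau^2_{m,jk}+O_p(\epsilon^2)+o_p(1).\tag{3.1}$$

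**Remark 3.** Suppose that an initial estimator, run on a third of each group, has matrix $\ell_1$ error at most $\delta$ with probability tending to one. Assumption 3.3 then holds with $\zeta=\zeta'=0$ and $\rho^2=\min(\delta^2,\delta\lambda)$, so $\max|R_{m,jk}|=O_p(\delta\lambda)$. In the usual regime $\ell\asymp\log p$, both conclusions of Theorem 3.1 of ZLYZ therefore hold for our estimator under the single condition $\delta=o(1/\sqrt{\log p})$. Their condition $\delta=o(n^{-1/4})$, their sparsity assumption and their $\ell_1$ bound are not needed.

We now turn to dense graphs.

**Assumption 3.4** (Common structure). *For every column index $j$ or $k$ occurring in $\mathcal I$, the corresponding columns of $\Theta^{(1)},\dots,\Theta^{(M)}$ each differ from one common vector in at most $h$ coordinates, where $h\ge1$.*

The common vector is unrestricted. The deviations may be large, may include the diagonal, and may have different unknown supports. For a single target entry, the remaining $p-2$ columns need not be related across graphs.

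**Proposition 3.1** (The joint initial estimator). *Suppose that Assumptions 3.1, 3.2 and 3.4 hold, $M\ge2$ and $A\ge A_0(L)$. There is $c_0>0$ such that, if $p\le c_0Mn$ and $h\lambda^2\le c_0$, the joint initial estimator satisfies Assumption 3.3 with*
$$\rho^2=Ch\lambda^2,\qquad \upsilon^2=K_0/(Mn),\qquad K_0=K_0(L).$$

**Theorem 3.2** (Inference without sparsity of the graphs). *Suppose that Assumptions 3.1, 3.2 and 3.4 hold and $M\ge2$. Use the joint initial estimator with $A\ge A_0(L)$. There is $c_0=c_0(L,A)>0$ such that the following hold whenever $p\le c_0Mn$ and $h\lambda^2\le c_0$.*

*(i)* **Linear representation.**
$$\max_{\mathcal I}|R_{m,jk}|=O_p\Big(\frac{h\ell}{n}+\lambda\sqrt{\frac{p}{Mn}}\Big).$$
*In particular, $\sqrt n\max_{\mathcal I}|R_{m,jk}|=o_p(1)$ if $h\ell=o(\sqrt n)$ and $p\ell=o(Mn)$.*

*(ii)* **Rate.** *For each triple in $\mathcal I$, $|\widetilde\Theta^{(m)}_{jk}-\Theta^{(m)}_{jk}|=O_p(n^{-1/2}+h\ell/n)$.*

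*(iii)* **Entry-wise normality.** *Suppose that $h\ell=o(\sqrt n)$, and that $M\to\infty$ or $p=o(Mn)$. Then, for each triple in $\mathcal I$,*
$$\frac{\sqrt n\,(\widetilde\Theta^{(m)}_{jk}-\Theta^{(m)}_{jk})}{\hat\sigma_{m,jk}}\xrightarrow{d}N(0,1),\qquad \hat\sigma_{m,jk}^2=\tau_{m,jk}^2+O_p\Big(\frac p{Mn}\Big)+o_p(1).$$

Under the conditions of (iii), the interval $\widetilde\Theta^{(m)}_{jk}\pm z_{1-\alpha/2}\,\hat\sigma_{m,jk}/\sqrt n$ has asymptotic coverage $1-\alpha$, and it does not use $h$. For example, with $M=n$ and $h\le n^{1/3}$, all graphs may be complete on $n^2/\log n$ nodes. The interval then has the same asymptotic length as that of ZLYZ for sparse graphs.

For the lower bounds, let $\mathcal G(h)$ be the set of collections that satisfy Assumption 3.1 and have the form $\Theta^{(m)}=\Theta_0+\Delta^{(m)}$, with at most $h$ nonzero entries in each column of each $\Delta^{(m)}$. For a sequence $r_n$, put
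$$\mathcal R(r_n)=\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{\mathcal G(h)}\ \Pr\big(|\hat\psi-\Theta^{(1)}_{12}|\ge r_n\big).$$

**Theorem 3.3** (Lower bounds).

*(i) For each $\alpha>0$ there is $C_0=C_0(L,\alpha)$ such that $p\ge C_0Mn$ implies $\mathcal R\{(Mn)^{-\alpha}\}\ge1/2$. This holds even for $h=0$.*

*(ii) Let $\nu<1/2$, $p\to\infty$, $3\le h\le p^\nu$ and $h\log p\le n$. Then, for every $M$ and some $c=c(L,\nu)>0$,*
$$\mathcal R\{c(n^{-1/2}+h\log p/n)\}\ge1/4 .$$

Part (ii) adapts the construction of Ren et al. (2015). Under its conditions, the rate in Theorem 3.2(ii) is minimax when $\ell\asymp\log p$. The obstruction in part (i), that an unknown design covariance hides dense signals, was identified by Verzelen and Gassiat (2018) for dimensions polynomially larger than the sample size; see also Kong and Valiant (2018). We give a separate proof because we need a constant ratio and a prescribed $L$.

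Call a pair $(\hat\psi,\hat\sigma)$ *uniformly normal* if, along every parameter sequence in $\mathcal G(h)$, we have $0<\hat\sigma=O_p(1)$ and $\sqrt n(\hat\psi-\Theta^{(1)}_{12})/\hat\sigma\to N(0,1)$ in law.

**Corollary 3.1** (Sharpness). *Fix $B,\gamma>0$, and let $M\le n^B$ and $h\ge1$.*

*(i) If $n^{1+\gamma}\le p\le c_0Mn$, a uniformly normal pair exists if and only if $h\log p=o(\sqrt n)$.*

*(ii) If $p\ge C_0(L,B)Mn$, no estimator is uniformly root-$n$ consistent over $\mathcal G(h)$.*

## 4. Application to Differential Structure Detection

Let $\mathcal M$ be a set of graphs of fixed size, with $M\ge2|\mathcal M|$. To compare these graphs, omit all of them from $\mathcal A$ and $\mathcal A'$, and otherwise proceed as in Section 2.

**Theorem 4.1** (Contrasts of dense graphs). *Suppose that the conditions of Theorem 3.2(iii) hold with $\mathcal I=\{(m,j,k):m\in\mathcal M\}$. For any fixed nonzero vector $(c_m)_{m\in\mathcal M}$,*
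$$\frac{\sqrt n\sum_{m}c_m(\widetilde\Theta^{(m)}_{jk}-\Theta^{(m)}_{jk})}{(\sum_mc_m^2\hat\sigma^2_{m,jk})^{1/2}}\xrightarrow{d}N(0,1).$$

The weights $(1,-1)$ give a test for a differential edge. The weights need not sum to zero. We claim no optimality for pure differences, which can also be estimated directly from two samples under other assumptions (Kim, Liu and Kolar, 2021).

## 5. Conclusion

For Gaussian graphs with bounded spectra that share an arbitrary common matrix up to sufficiently sparse deviations, root-$n$ inference on one graph is possible up to a dimension of the order of the total sample size. This order cannot be improved when $M$ is polynomial in $n$.

The constants $c_0$ and $C_0$ do not match, and we have not determined the smallest possible variance when $p\asymp Mn$. The tuning constant depends on $L$, and the exact centering of (2.1) uses Gaussianity. We have not studied finite-sample performance.

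## Supplementary Material

### S1. Preliminaries

Call an event *typical* if its probability is at least $1-Ce^{-5\ell}$. We use at most $Ce^{3\ell}$ such events, so they hold simultaneously with probability tending to one.

The standard Gaussian tools below can be found in Vershynin (2018). The Hanson–Wright inequality states that, for standard Gaussian $z$, with probability at least $1-2e^{-x}$,
$$|z^\top Bz-\operatorname{tr}B|\le C(\|B\|_F\sqrt x+\|B\|x).$$
Suppose that $W$ is the error of a sample covariance matrix based on at least $n/6$ observations, and that $x,y$ are independent of those observations. Then
$$|x^\top Wy|\le C\lambda\|x\|\|y\|\ \text{ typically},\qquad \mathbb E\{(x^\top Wy)^2\mid x,y\}\le C\|x\|^2\|y\|^2/n.\tag{S.1}$$
Under Assumption 3.3(b), for $y$ independent of $\zeta$,
$$|y^\top\zeta|\le C\upsilon\sqrt\ell\,\|y\|\le C\lambda\|y\|\ \text{ typically},\qquad \mathbb E\{(y^\top\zeta)^2\mid y\}\le\upsilon^2\|y\|^2.\tag{S.2}$$
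A $1/2$-net of the sphere of size $5^p$ also gives $\|\zeta\|\le C\epsilon\le C$ typically. The same statements hold for $\zeta'$.

For $D=(d_g)\in\mathbb R^{p\times M_1}$, define
$$Q(D)=\frac1{N_1}\sum_g\|X_gd_g\|^2,\qquad \mu(D)=\frac1{M_1}\sum_g\|d_g\|,\qquad \bar d_a=\frac1{M_1}\sum_g|D_{ag}|.$$
Minkowski's inequality gives $\|\bar d\|\le\mu(D)$. The minimum in $\Omega(D)$ is attained at a coordinate-wise median $t$. At least half of any list of numbers are as large in absolute value as its median. Hence $|t_a|\le2\bar d_a$ and
$$\|t\|\le2\mu(D).\tag{S.3}$$

**Lemma S1.** *Let $n_1\ge n/6$. There are constants $c_1,c,C$, depending only on $L$, with the following properties.*

*(a) If $p\le c_1N_1$, then typically $Q(D)^{1/2}\ge c\mu(D)-C\lambda\Omega(D)$ for all $D$.*

*(b) For one group and any $p$, typically $(d^\top\widehat\Sigma d)^{1/2}\ge c\|d\|-C\lambda\|d\|_1$ for all $d$.*

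Part (b) is a form of the result of Raskutti, Wainwright and Yu (2010).

*Proof.* Let $x_{gi}$ be the rows of $X_g$, and put $F(D)=N_1^{-1}\sum_{g,i}|x_{gi}^\top d_g|$. Then $F\le Q^{1/2}$ and $\mathbb EF\ge c_2\mu$, where $c_2=\{2/(\pi L)\}^{1/2}$. For a constant $B$, let
$$\mathcal B=\{D:\mu(D)+B\lambda\Omega(D)\le1\},\qquad Z=\sup_{\mathcal B}|F-\mathbb EF|.$$
Let $\bar x_g$ be the group means and $\bar x$ their average. By symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and the symmetry of the rows,
$$\mathbb EZ\le4\,\mathbb E\sup_{\mathcal B}\Big|\frac1{M_1}\sum_g\bar x_g^\top d_g\Big|.$$
Write $d_g=t+(d_g-t)$, with $t$ the median of $D$, and use (S.3). This gives
$$\mathbb EZ\le8\,\mathbb E\|\bar x\|+\frac{4}{B\lambda}\mathbb E\max_g\|\bar x_g\|_\infty\le8\sqrt{Lp/N_1}+C/B .$$
The right side is at most $c_2/4$ for small $c_1$ and large $B$.

As a function of the standardized Gaussian entries, $Z$ is Lipschitz with constant at most
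$$\sup_{\mathcal B}N_1^{-1}\Big(Ln_1\sum_g\|d_g\|^2\Big)^{1/2}\le\sqrt{L/n_1}.$$
Gaussian concentration gives $Z\le c_2/2$ with probability at least $1-e^{-cn}$, and this event is typical by Assumption 3.2. By homogeneity, $F\ge c_2\mu-\frac{c_2}2(\mu+B\lambda\Omega)$ for all $D$, which proves (a).

For (b), take $M_1=1$, replace $\Omega$ by the $\ell_1$ norm and use $t=0$. The term involving $p/N_1$ then disappears. ∎

**Lemma S2.** *Let each column of $\Delta\in\mathbb R^{p\times M_1}$ have at most $h$ nonzero entries. Let $r_a$ be the fraction of nonzero entries in row $a$, and call the row heavy if $r_a>1/4$. There are at most $4h$ heavy rows, and the following hold for every $D$.*

*(a) If row $a$ is not heavy, every median of row $a$ of $\Delta+D$ is at most $4\bar d_a$ in absolute value.*

*(b) $\Omega(\Delta)-\Omega(\Delta+D)+\Omega(D)\le14\sqrt h\,\mu(D)$.*

*Proof.* The count follows from $\sum_ar_a\le h$. Let $t_a$ be a median of row $a$ of $\Delta+D$. At least half of the indices $g$ satisfy $|\Delta_{ag}+D_{ag}|\ge|t_a|$. If the row is not heavy, at least a quarter of all indices satisfy $|D_{ag}|\ge|t_a|$. This proves (a).

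The seminorm $\Omega$ is a sum over rows. By the triangle inequality, a heavy row contributes at most $2\bar d_a$ to the left side of (b). The heavy rows therefore contribute at most $4\sqrt h\mu$ in total.

For any other row,
$$\sum_g|\Delta_{ag}+D_{ag}-t_a|\ge\sum_g|\Delta_{ag}|+\sum_g|D_{ag}-t_a|-2\sum_{g:\Delta_{ag}\ne0}|D_{ag}-t_a|.$$
By (a), such a row contributes at most
$$\frac2{M_1}\sum_{g:\Delta_{ag}\neq0}|D_{ag}|+8r_a\bar d_a .$$
Sum over $a$, apply the Cauchy–Schwarz inequality and use $\sum_ar_a^2\le h$. The total is at most $2\sqrt h\mu+8\sqrt h\mu$. ∎

### S2. Proof of Proposition 3.1

We treat $\hat\theta$; the argument for $\hat\theta'$ is identical. We use only that $N_1\ge Mn/4$. Write $\theta_g=\theta_j^{(g)}=\theta_0+\delta_g$, where $\delta_g$ has at most $h$ nonzero entries. Put $\Delta=(\delta_g)$ and $\omega_g=\Theta^{(g)}_{jj}$.

*Step 1: the dense error.* Let $\eta_g=X_g\theta_g$, and let $\eta$ be the stacked vector. Since $\Sigma^{(g)}\theta_g=e_j$, the vector $\eta$ is independent of $X_{-j}$, and $\eta_g\sim N(0,\omega_gI)$.

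Let $\mathcal E$ be the event $X_{-j}^\top X_{-j}\succeq c^2N_1I$, with $c$ from Lemma S1. It depends only on $X_{-j}$. It is typical, by Lemma S1(a) applied to matrices with equal columns. On $\mathcal E$, define
$$\zeta_j=0,\qquad \zeta_{-j}=-(X_{-j}^\top X_{-j})^{-1}X_{-j}^\top\eta ,$$
and set $\zeta=0$ otherwise. Given $X_{-j}$, the vector $\zeta$ is centered Gaussian with covariance at most $\{L/(c^2N_1)\}I$. For $c_0\le1$, this proves Assumption 3.3(b) with $\upsilon^2=K_0/(Mn)$ and $K_0=4L/c^2$.

*Step 2: the score.* Let $V^\circ$ have columns $\theta_g+\zeta$. On $\mathcal E$, the vectors $X_g(\theta_g+\zeta)$ stack to $P\eta$. The gradient of the $g$th loss in (2.1) at $V^\circ$ is therefore
$$w_g=X_g^\top(P\eta)_g/n_1-\pi_ge_j .$$
Since $PX_{-j}=0$, the sum $\sum_gw_g$ vanishes outside coordinate $j$. We claim that typically
$$\max_g\|w_g\|_\infty\le C_1\lambda,\qquad C_1=C_1(L).\tag{S.4}$$

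For $a\ne j$, condition on $X_{-j}$. Then $e_a^\top w_g$ is centered Gaussian with standard deviation at most $\sqrt L\|X_ge_a\|/n_1$. Typically this is at most $C/\sqrt n$, which gives the bound.

For coordinate $j$, write $X_ge_j=\eta_g/\omega_g+z_g$. The vector $z_g$ is a function of $X_{-j}$, and typically $\|z_g\|\le C\sqrt n$. Its contribution is thus bounded in the same way. What remains is
$$n_1^{-1}\big(\omega_g^{-1}\eta^\top I_gP\eta-n_1\pi_g\big),$$
where $I_g$ is the coordinate projection onto the rows of group $g$. Because $\operatorname{Cov}(\eta)I_g=\omega_gI_g$, the quadratic form has conditional mean $\operatorname{tr}(I_gP)=n_1\pi_g$. In standardized coordinates, its matrix has rank at most $n_1$ and operator norm at most $L^2$. The Hanson–Wright inequality completes the proof of (S.4).

*Step 3: the remaining error.* Let $V^\circ+D$ have objective value at most that of $V^\circ$, and let $t$ be the coordinate-wise median of $D$. By Step 2 and (S.3),
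$$\Big|\frac1{M_1}\sum_gw_g^\top d_g\Big|\le C_1\lambda\{\Omega(D)+|t_j|\}\le C_1\lambda\{\Omega(D)+2\mu(D)\}.$$
Adding one vector to all columns does not change $\Omega$. Hence $\Omega(V^\circ)=\Omega(\Delta)$ and $\Omega(V^\circ+D)=\Omega(\Delta+D)$. For $A\ge2C_1$, Lemma S2(b) gives
$$\tfrac12Q(D)+\tfrac12A\lambda\,\Omega(D)\le15A\sqrt h\,\lambda\,\mu(D).$$
In particular, $\Omega(D)\le30\sqrt h\mu(D)$. For small $h\lambda^2$, Lemma S1(a) now gives $Q(D)^{1/2}\ge c\mu(D)/2$. Therefore
$$\mu(D)\le C\sqrt h\,\lambda .$$
The sublevel set is thus bounded, so a minimizer exists, and $D=\widehat V-V^\circ$ obeys this bound.

*Step 4: the median.* Put $f=\hat\theta-\theta_j^{(m)}-\zeta$. At most $5h$ coordinates are heavy or belong to the support of $\theta_j^{(m)}-\theta_0$. At any other coordinate $a$, the number $f_a$ is a median of row $a$ of $\Delta+D$. By Lemma S2(a),
$$\|f\|_\lambda^2\le5h\lambda^2+16\mu(D)^2\le Ch\lambda^2 .$$
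This proves Assumption 3.3(a). ∎

### S3. Proof of Theorem 3.1

Suppress $m$, and put $u_*=\theta_j+\zeta$ and $v_*=\theta_k+\zeta'$. We work on the intersection of the typical events with the event in Assumption 3.3(a).

*Step 1: refinement.* We show that
$$\|u-u_*\|+\|v-v_*\|\le C\rho.\tag{S.5}$$
Let $S=\{a:|f_a|>\lambda\}$. Then $|S|\le\rho^2/\lambda^2$ and $\|f_{S^c}\|\le\rho$. The vector $\bar u=u_*+f_{S^c}=\hat\theta-f_S$ is bounded and independent of the refinement fold. With $W_{\rm ref}=\widehat\Sigma_{\rm ref}-\Sigma$,
$$\widehat\Sigma_{\rm ref}\bar u-e_j=(W_{\rm ref}\bar u+\Sigma\zeta)+\Sigma f_{S^c}.$$
By (S.1) and (S.2), the bracket has maximum norm at most $C_2\lambda$, where $C_2=C_2(L,K_0)$.

Take $A\ge2C_2$, and let $\bar u+d$ have objective value in (2.2) at most that of $\bar u$. Since $\|f_S\|_1-\|d-f_S\|_1\le2\|d_S\|_1-\|d\|_1$,
$$\tfrac12d^\top\widehat\Sigma_{\rm ref}d+\tfrac12A\lambda\|d\|_1\le L\rho\|d\|+2A\lambda\|d_S\|_1\le(L+2A)\rho\|d\|.$$
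Hence $\lambda\|d\|_1\le C\rho\|d\|$. For small $\rho$, Lemma S1(b) gives $d^\top\widehat\Sigma_{\rm ref}d\ge c\|d\|^2$, and so $\|d\|\le C\rho$. A minimizer therefore exists and satisfies $\|u-u_*\|\le C\rho$. The same argument applies to $v$.

*Step 2: the product term.* Decompose
$$(u-\theta_j)^\top\Sigma(v-\theta_k)=\zeta^\top\Sigma(v-\theta_k)+(u-u_*)^\top\Sigma\zeta'+(u-u_*)^\top\Sigma(v-v_*).$$
The vector $v-\theta_k$ depends only on $\mathcal A'$ and group $m$, so it is independent of $\zeta$. Likewise, $u-u_*$ is independent of $\zeta'$. By (S.2) and (S.5), the expression is at most $C\{(\epsilon+\rho)\lambda+\rho^2\}$, simultaneously over $\mathcal I$. For one triple, the second-moment bound in (S.2) shows that it is $O_p\{\upsilon(\epsilon+\rho)+\rho^2\}$.

*Step 3: the stochastic term.* The matrix $W_{\rm cor}$ is independent of $(u,v,u_*,v_*)$. By (S.1) and (S.5),
$$|u^\top W_{\rm cor}v-\theta_j^\top W_{\rm cor}\theta_k|\le C(\epsilon+\rho)\lambda$$
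simultaneously over $\mathcal I$. For one triple,
$$u^\top W_{\rm cor}v-u_*^\top W_{\rm cor}v_*=O_p(\rho n^{-1/2}).$$
The vectors $u_*$ and $v_*$ do not depend on the assignment of roles, and the three matrices $W_{\rm cor}$ average to $W$. Averaging (2.4) and using $\upsilon\le Cn^{-1/2}$ proves both expansions.

*Step 4: normality.* Given $\mathcal A$ and $\mathcal A'$, the term $u_*^\top Wv_*$ is an average of $n$ centered i.i.d. products of Gaussian variables. Their variance is
$$\sigma^2=(u_*^\top\Sigma u_*)(v_*^\top\Sigma v_*)+(u_*^\top\Sigma v_*)^2 .$$
By (S.2),
$$u_*^\top\Sigma u_*=\Theta_{jj}+\zeta^\top\Sigma\zeta+o_p(1),\qquad v_*^\top\Sigma v_*=\Theta_{kk}+\zeta'^\top\Sigma\zeta'+o_p(1),$$
and $u_*^\top\Sigma v_*=\Theta_{jk}+o_p(1)$. Hence $\sigma^2\ge L^{-2}-o_p(1)$ and $\sigma^2=\tau^2+O_p(\epsilon^2)+o_p(1)$.

The third absolute moments of the summands are at most $C\|u_*\|^3\|v_*\|^3$. The Berry–Esseen theorem, applied conditionally, gives $\sqrt n\,u_*^\top Wv_*/\sigma\to N(0,1)$. Finally, (S.1) and (S.5) give $\hat\sigma^2-\sigma^2=O_p(\rho+n^{-1/2})$. This proves (3.1). ∎

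### S4. Proofs of Theorems 3.2 and 4.1

Apply Theorem 3.1 with the values from Proposition 3.1, decreasing $c_0$ if necessary. They give
$$\rho^2=Ch\lambda^2,\qquad \epsilon^2\le C\Big(\frac p{Mn}+\lambda^2\Big),\qquad \sqrt n\,\upsilon\epsilon\le C\epsilon/\sqrt M .$$
The last quantity is bounded. It tends to zero if $M\to\infty$ or $p=o(Mn)$. All three parts of Theorem 3.2 follow.

For Theorem 4.1, we still have $N_1\ge Mn/4$, so Proposition 3.1 and the expansion in Theorem 3.1(ii) hold for each $m\in\mathcal M$. Given the groups outside $\mathcal M$, the leading terms for different $m$ are independent. Step 4 of Section S3 therefore gives joint normality and the consistency of the variance estimators. ∎

### S5. Proof of Theorem 3.3

We use the following standard fact. Suppose that two mixtures of models have constant target values $\psi_0$ and $\psi_1$, and total variation distance $d$. Then every estimator has error at least $|\psi_1-\psi_0|/2$, with probability at least $(1-d)/2$, under some model in the mixtures.

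Put $\beta=1-L^{-1/2}$. A matrix within operator distance $\beta$ of the identity has squared singular values in $[1/L,L]$.

**Part (i).** Let all graphs be equal, so that there are $N=Mn$ i.i.d. observations. Choose $\vartheta\in(0,1/e]$ with $\log(1/\beta)/\log(1/\vartheta)\le\alpha/2$, and set
$$K=\lceil\log N/\log(1/\vartheta)\rceil,\qquad \delta=\beta/\log^2N .$$

*Step 1: two mixtures.* Let $Y=(y_0,\dots,y_K)\in\mathbb R^{N\times(K+1)}$, $Z\in\mathbb R^{N\times(p-2-K)}$ and $\xi\in\mathbb R^N$ have independent standard Gaussian entries. Let $S=YB$ have columns $s_i=y_i+\beta y_{i-1}$ for $1\le i\le K$, so that $\|B\|\le2$. Let $O$ be an independent Haar orthogonal matrix of order $p-2$. Under the mixture $\mathbb P_\pm$, the data matrix is
$$\big(\,y_0,\ \ \xi\pm\delta y_K,\ \ [S,Z]O\,\big).$$

Given $O$, its rows are i.i.d. Gaussian. The map from $(y_0,\dots,y_K,\xi)$ to $(y_0,s_1,\dots,s_K,\xi\pm\delta y_K)$ is unit bidiagonal, with off-diagonal entries of size at most $\beta$. Hence Assumption 3.1 holds.

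We have $y_K=(-\beta)^Ky_0+\sum_{i\ge1}(-\beta)^{K-i}s_i$. Regressing the second variable on the others, with unit residual variance, gives
$$\Theta_{12}=\mp\delta(-\beta)^K .$$
For large $N$, $\delta\beta^K\ge\delta\beta N^{-\alpha/2}\ge N^{-\alpha}$. It remains to prove that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$. We do so by showing that the posterior of $y_K$, given all columns but the second, is nearly symmetric.

*Step 2: the posterior.* Put $U=ZZ^\top$ and $G=SS^\top+U$. Given $(Y,Z)$, the law of $[S,Z]O$ depends only on $G$. The posterior $\Pi$ of $Y_+=(y_1,\dots,y_K)$ therefore depends only on $(y_0,G)$.

Let $\kappa=p-K-N-3$ and $r=N/\kappa$. The ratio $r$ is as small as we wish if $C_0$ is large. The Wishart density of $U$ shows that $\Pi$ has density proportional to
$$\exp\big(-\tfrac12\|Y_+\|_F^2+\tfrac12\|S\|_F^2\big)\det(G-SS^\top)^{\kappa/2}\,\mathbf 1\{G\succ SS^\top\}.$$
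Write $[\,\cdot\,]_+$ for deletion of column $0$. Then
$$\nabla\log\Pi=-Y_++[(S-\kappa U^{-1}S)B^\top]_+ .$$

Define
$$H=\kappa G^{-1},\qquad J=BB^\top,\qquad E=S^\top U^{-1}S-rB^\top B,$$
$$\mathcal T(Y)=(H-I)YJ+rHYJ^2 .$$
The identity $U^{-1}S=G^{-1}S(I+S^\top U^{-1}S)$ gives
$$\nabla\log\Pi=-Y_+-[\mathcal T(Y)]_+-[HSEB^\top]_+ .\tag{S.6}$$

The operator $\mathcal T$ is self-adjoint for the Frobenius inner product. The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$. Applying this to $Z$ and $Y^\top$ gives $\|H-I\|\le C\sqrt r$ with probability tending to one. For large $C_0$, the event
$$\mathcal E=\{\|H\|\le2,\ \|\mathcal T\|\le\vartheta\}$$
thus has probability tending to one. It depends only on $G$.

*Step 3: Gaussian approximation.* On $\mathcal E$, let $\Gamma$ be the Gaussian law of $Y_+$ with density proportional to
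$$\exp\{-\tfrac12\|Y_+\|_F^2-\tfrac12\langle Y,\mathcal TY\rangle\}.$$
Its precision operator is at least $I/2$. The Gaussian logarithmic Sobolev and transportation inequalities (Gross, 1975; Talagrand, 1996) then give
$$\mathsf W_2^2(\Pi,\Gamma)\le4\,\mathbb E_\Pi\|\nabla\log(\Pi/\Gamma)\|_F^2,$$
where $\mathsf W_2$ is the quadratic Wasserstein distance. They apply because the square root of the density ratio is continuously differentiable with compact support. By (S.6), the right side is at most $C\,\mathbb E_\Pi(\|S\|_F^2\|E\|_F^2)$.

For $x\neq0$ independent of $U$, the ratio $\|x\|^2/(x^\top U^{-1}x)$ is $\chi^2_{\kappa+2}$ and independent of $x$ (Muirhead, 1982, Theorem 3.2.12). Hence, for fixed $b$,
$$b^\top Eb\overset{d}{=}\|Bb\|^2\big(\chi^2_N/\chi^2_{\kappa+2}-N/\kappa\big),$$
with independent chi-square variables. The bracket has $L^4$ norm at most $C\sqrt N/\kappa$. By polarization, so does every entry of $E$.

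The $L^4$ norms of $\|E\|_F$ and $\|S\|_F$ are therefore at most $CK\sqrt N/\kappa$ and $C\sqrt{NK}$. Averaging over $(y_0,G)$ yields
$$\mathbb E\{\mathsf W_2^2(\Pi,\Gamma)\mathbf 1_{\mathcal E}\}\le CK^3.\tag{S.7}$$

*Step 4: near symmetry.* Let $\mathcal P$ set column $0$ to zero. The mean $(\bar y_1,\dots,\bar y_K)$ of $\Gamma$ is given by the Neumann series
$$(0,\bar y_1,\dots,\bar y_K)=\sum_{i\ge1}(-\mathcal P\mathcal T)^i(y_0,0,\dots,0).$$
Since $J$ is tridiagonal, the $i$th term vanishes beyond column $2i$. Therefore, on $\mathcal E$,
$$\|\bar y_K\|\le2\vartheta^{K/2}\|y_0\|\le2\|y_0\|/\sqrt N .$$

Under $\Gamma$, the law of $y_K$ is symmetric about $\bar y_K$. The $\mathsf W_2$ distance between the laws of $y_K$ and $-y_K$ under $\Pi$ is thus at most $2\mathsf W_2(\Pi,\Gamma)+2\|\bar y_K\|$.

The columns other than the second have the same law under $\mathbb P_+$ and $\mathbb P_-$. Given these columns, the second is a $\Pi$-mixture of $N(\pm\delta y_K,I)$. Since $\mathrm{TV}\{N(a,I),N(b,I)\}\le\|a-b\|/2$, coupling and (S.7) give
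$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\Pr(\mathcal E^c)+C\delta K^{3/2}\to0 .$$
This proves (i).

**Part (ii).** Only the first graph varies, and all others equal $I$. The null model has $\Theta^{(1)}=I$.

First take $\Theta^{(1)}=I+t(e_1e_2^\top+e_2e_1^\top)$ with $t=1/(2\sqrt n)$. The Kullback–Leibler divergence of the null from this model is $-\frac n2\log(1-t^2)\le1/4$. By Pinsker's inequality the total variation distance is below $1/2$, which gives the term $n^{-1/2}$.

Next let $q=h-2$ and $b^2=a^2\log p/n$, where the constant $a>0$ satisfies $a\le\min(\beta,1/2)$ and $2a^2<1-2\nu$. Draw a uniform $q$-subset $S$ of $\{3,\dots,p\}$. Starting from a standard Gaussian vector $x$, add $b(x_1+x_2)/\sqrt2$ to each coordinate in $S$. Since $qb^2\le a^2$, the resulting model belongs to $\mathcal G(h)$, and
$$\Theta^{(1)}_{12}=qb^2/2\ge a^2h\log p/(6n).$$

Let $T$ be the size of the intersection of two independent copies of $S$. The chi-square divergence of this mixture from the null satisfies
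$$1+\chi^2=\mathbb E(1-2Tb^2)^{-n/2}\le\mathbb E\,p^{2a^2T}\le\exp\{q^2p^{2a^2}/(p-2)\}\to1 .$$
The last inequality compares the hypergeometric moment generating function with the binomial one. The total variation distance therefore tends to zero, which gives the second term. ∎

### S6. Proof of Corollary 3.1

Part (ii) follows from Theorem 3.3(i) with $\alpha<1/(2B+2)$.

In part (i), we have $M\to\infty$ and $\ell\asymp\log p\asymp\log n$. Sufficiency is then Theorem 3.2(iii).

For necessity, suppose that $h\log p\ge c\sqrt n$ along a subsequence. Apply the last construction of Section S5 with $\min(h,\lfloor\sqrt n\rfloor)$ in place of $h$ and $\nu=1/(2+2\gamma)$. We obtain two mixtures whose total variation distance tends to zero, with target values satisfying $\sqrt n(\psi_1-\psi_0)\ge c'>0$.

If $(\hat\psi,\hat\sigma)$ were uniformly normal, both $T_i=\sqrt n(\hat\psi-\psi_i)/\hat\sigma$, $i=0,1$, would be asymptotically standard normal under the null. With $\Phi$ the standard normal distribution function, the nonnegative variable $\Phi(T_0)-\Phi(T_1)$ would have mean tending to zero. By tightness, $T_0-T_1\to0$ in probability. This contradicts $T_0-T_1\ge c'/\hat\sigma$ and $\hat\sigma=O_p(1)$. ∎
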